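\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Short Proof of the Optimal Rates for Discrete Distribution Estimation under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

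\begin{abstract}
A distribution on $k$ symbols is to be estimated from $n$ samples, each of which has passed through an $\epsilon$-locally differentially private mechanism. Ye and Barg proved explicit lower bounds on the minimax $\ell_2^2$ and $\ell_1$ risks of this problem, and concluded that the subset scheme is order optimal for $e^\epsilon\ll k$.

We give an elementary proof of their theorem, with slightly better bounds under a weaker condition on $n$. We draw the unknown distribution from a Dirichlet prior and compute the expected symbol counts, given the privatized samples, in two ways. The resulting identity shows that the posterior mean stays close to the uniform distribution, and the triangle inequality finishes the proof. One argument covers both losses, all $k$ and $\epsilon$, and arbitrary output alphabets. It uses no hypothesis testing, no divergences and no Fisher information.
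\end{abstract}

\section{Introduction}
Differential privacy \cite{Dwork06} limits how much a released message may depend on the data of one person. In its local form, each person randomizes his or her own sample, and the statistician sees only the randomized values. A parameter $\epsilon>0$ sets the level of protection: changing the sample may change the probability of an outcome by a factor of at most $e^\epsilon$.

The basic statistical question in this model is how accurately a distribution on $k$ symbols can be learned from $n$ randomized samples. Ye and Barg \cite{YB18} showed that for $e^\epsilon\ll k$ and large $n$ the minimax $\ell_2^2$ and $\ell_1$ risks have the orders
$$
\frac{ke^\epsilon}{n(e^\epsilon-1)^2}\qquad\text{and}\qquad\frac{k\sqrt{e^\epsilon}}{\sqrt n\,(e^\epsilon-1)},
$$
respectively. The difficult half of this statement is the lower bound, and a simple proof of it is the purpose of this paper.

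\subsection{Existing results}
The rates for small $\epsilon$ are due to Duchi, Jordan and Wainwright \cite{Duchi18}. The subset scheme, which attains the rates above, was found independently by Wang et al.\ \cite{Wang16} and in \cite{YB18}. The finite-sample lower bounds known to us follow one of two routes.

The first route reduces estimation to testing. One places a hypercube of distributions in the simplex, applies the method of Assouad or Fano, and controls a divergence between the laws of the privatized samples. In \cite{YB18} this is preceded by reductions to finite output alphabets and to extremal mechanisms, and the proof distinguishes two ranges of $\epsilon$ and the parity of $k$. Acharya et al.\ \cite{ACT20,ACST23} developed the route into a general theory of estimation under information constraints.

The second route uses Fisher information. Barnes, Chen and \"Ozg\"ur \cite{BCO20} bound the trace of the Fisher information of a privatized sample and apply the multivariate van Trees inequality to a parametric submodel. This is the simplest earlier proof that we know. It treats only the $\ell_2^2$ loss, and the result is stated with an unspecified constant. Chen and \"Ozg\"ur \cite{CO24} reach the $\ell_1$ loss by using Efroimovich's entropy inequality and a maximum entropy bound in place of the van Trees inequality.

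Sharp constants are known in the limit $n\to\infty$, by local asymptotic normality \cite{YB19}, and for unbiased estimators; see, e.g., \cite{Pan26}.

\subsection{Our contributions}
We prove the lower bound of \cite[Theorem IV.1]{YB18} in full, including its constants and its range of $n$. We also give a brief derivation of the matching upper bound, so that the order-optimality statement \cite[Theorem IV.7]{YB18} is proved here from the definitions.

The lower bound comes from comparing two distances. A random distribution with the symmetric Dirichlet law of parameter $a$ lies at $\ell_1$ distance of order $1/\sqrt a$ from the uniform distribution. Its posterior mean lies within a distance proportional to $1/a$. For a suitable $a$ the posterior mean is therefore far from the truth, and then so is every estimator. Besides the inequalities of Jensen and Cauchy--Schwarz, the proof needs only the mean of a Dirichlet law and Stirling's formula. No general lower bound theorem is invoked.

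The ingredients have earlier sources. Dirichlet priors are the classical tool for the non-private problem \cite{Trybula58,Kamath15}. Our key identity \eqref{eq:key} is a form of the fingerprinting lemma from central differential privacy \cite{BUV14}. It is closest to the version with a beta prior due to Steinke and Ullman \cite{SU17}, and Narayanan \cite{Narayanan23} has used conjugate priors to simplify fingerprinting arguments. Lemma~\ref{lem:var} is a Kantorovich-type variance inequality, proved as in \cite{BD00}, and related estimates appear in \cite{YB18,BCO20,YB19}. The step that we have not seen elsewhere is to use the identity to bound the displacement of the posterior mean under local privacy.

Section~\ref{sec:pre} fixes the notation, Section~\ref{sec:ub} treats the subset scheme, and Section~\ref{sec:lb} proves the lower bound. One beta integral is evaluated in the Appendix.

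\section{Preliminaries and problem formulation}\label{sec:pre}
\textbf{Notation:} Let $k\ge2$ and $\cX=\{1,\dots,k\}$. We write $\Delta_k$ for the set of probability vectors on $\cX$, $\bu=(1/k,\dots,1/k)$ for the uniform one, and $\be_i$ for the standard basis vectors. For $\epsilon>0$ put
$$
\lambda=e^\epsilon,\qquad \kappa=\frac{(\lambda-1)^2}{4\lambda}.
$$

A mechanism $\bQ$ is a family of probability measures $\bQ(\cdot|i)$, $i\in\cX$, on an arbitrary measurable space $\cY$.

\begin{definition}
The class $\cD_\epsilon$ of $\epsilon$-locally differentially private mechanisms consists of those $\bQ$ for which $\bQ(A|i)\le\lambda\,\bQ(A|j)$ for all $i,j\in\cX$ and all measurable $A\subseteq\cY$.
\end{definition}

The raw samples $X^n=(X^{(1)},\dots,X^{(n)})$ are i.i.d.\ with law $\bp\in\Delta_k$. Each $X^{(t)}$ is independently replaced by $Y^{(t)}\sim\bQ(\cdot|X^{(t)})$, so the privatized samples $Y^n$ are i.i.d.\ with law $\bp\bQ=\sum_ip_i\bQ(\cdot|i)$. An estimator is a measurable map $\hat{\bp}:\cY^n\to\mathbb R^k$. For the losses $\ell_2^2(\hat{\bp},\bp)=\|\hat{\bp}-\bp\|_2^2$ and $\ell_1(\hat{\bp},\bp)=\|\hat{\bp}-\bp\|_1$, the minimax risk is
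$$
r^{\ell}_{\epsilon,k,n}=\inf_{\bQ\in\cD_\epsilon}\ \inf_{\hat{\bp}}\ \sup_{\bp\in\Delta_k}\ \E_{Y^n\sim(\bp\bQ)^n}\,\ell(\hat{\bp}(Y^n),\bp).
$$

If $\bQ\in\cD_\epsilon$, then each $\bQ(\cdot|i)$ has a density $q_i$ with respect to $\mu=\bQ(\cdot|1)$, with $q_1=1$ and $q_i\le\lambda q_j$ almost everywhere. After setting all $q_i$ equal to $1$ on the exceptional null set, we have
\begin{equation}\label{eq:priv}
0<q_i(y)\le\lambda q_j(y)\qquad\text{for all } i,j\in\cX,\ y\in\cY.
\end{equation}

We use two textbook facts. First, the Dirichlet law with parameters $a_1,\dots,a_k>0$ has density proportional to $\prod_ip_i^{a_i-1}$ on $\Delta_k$. Its $i$-th coordinate has the beta law with parameters $a_i$ and $\sum_{j\ne i}a_j$, whose mean is $a_i/\sum_ja_j$. Second, Stirling's formula \cite[Ch.~3]{Artin64} states that
\begin{equation}\label{eq:stirling}
1\le\frac{\Gamma(x)}{\sqrt{2\pi/x}\,(x/e)^x}\le e^{1/(12x)}\qquad\text{for all }x>0.
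\end{equation}

\section{The subset scheme}\label{sec:ub}
This section recalls the scheme and estimator of \cite{Wang16,YB18} and bounds their risk. It is not used in the proof of the lower bound.

Let $d=\lceil k/(\lambda+1)\rceil$, so that $1\le d\le k-1$. On input $i$, the scheme outputs a vector $Y\in\{0,1\}^k$ with exactly $d$ ones, choosing $y$ with probability proportional to $\lambda^{y_i}$. The normalizing constant does not depend on $i$, so the scheme belongs to $\cD_\epsilon$. Given $X=i$, the coordinate $Y_i$ has mean $d\lambda/(d\lambda+k-d)$, the other coordinates have equal means, and all $k$ means add up to $d$. Hence
$$
\E[Y-d\bu\mid X=i]=\gamma(\be_i-\bu),\qquad\text{where }\gamma=\frac{d(k-d)(\lambda-1)}{(k-1)(d\lambda+k-d)},
$$
and the empirical estimator $\hat{\bp}=\bu+\frac1{n\gamma}\sum_{t=1}^n(Y^{(t)}-d\bu)$ is unbiased.

\begin{proposition}\label{prop:ub}
Let $k\ge3$. For all $\epsilon$, $n$ and $\bp\in\Delta_k$, this scheme and estimator satisfy
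$$
\E\|\hat{\bp}-\bp\|_2^2\le\frac{k+\lambda/3}{n\kappa},\qquad
\E\|\hat{\bp}-\bp\|_1\le\sqrt{\frac{k(k+\lambda/3)}{n\kappa}}.
$$
\end{proposition}
\begin{IEEEproof}
Every output has $\|Y-d\bu\|_2^2=d(k-d)/k$. Put $x=d\lambda/(k-d)$. Bounding variances by second moments, we get
$$
\E\|\hat{\bp}-\bp\|_2^2\le\frac{d(k-d)}{nk\gamma^2}=\frac{(k-1)^2}{4nk\kappa}\Big(x+2+\frac1x\Big).
$$
From $k\le d(\lambda+1)\le k+\lambda+1$ we obtain $1\le x\le\frac{k+\lambda+1}{k-2}$, so the last factor is at most $4+\frac{\lambda+3}{k-2}$. The first claim follows because $\frac{(k-1)^2}{k}\le k-1$ and $\frac{(k-1)^2}{k(k-2)}\le\frac43$. The second follows from the first by the Cauchy--Schwarz inequality.
\end{IEEEproof}

\section{Lower bound}\label{sec:lb}
We prove the following statement.

\begin{theorem}\label{thm:lb}
Let $k\ge2$, $\epsilon>0$ and $n\ge k^2/(16\kappa)$. Then
$$
r^{\ell_2^2}_{\epsilon,k,n}\ge\frac{k-1}{256\,n\kappa}=\frac{(k-1)e^\epsilon}{64n(e^\epsilon-1)^2},\qquad
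r^{\ell_1}_{\epsilon,k,n}\ge\frac{k-1}{32\sqrt{n\kappa}}=\frac{(k-1)\sqrt{e^\epsilon}}{16\sqrt n\,(e^\epsilon-1)}.
$$
\end{theorem}

It contains the theorem of Ye and Barg.

\begin{corollary}[{\cite[Theorem IV.1]{YB18}}]
For $n>\max\big(\frac{k^2(e^\epsilon+1)^2}{16(e^\epsilon-1)^2},\frac{k^2}{2(e^\epsilon-1)}\big)$,
\begin{align*}
r^{\ell_2^2}_{\epsilon,k,n}&\ge\frac{(k-1)(e^\epsilon+1)^2}{512n(e^\epsilon-1)^2},&
r^{\ell_1}_{\epsilon,k,n}&\ge\frac{(k-1)(e^\epsilon+1)}{64\sqrt n\,(e^\epsilon-1)}&&\text{if }e^\epsilon<3,\\
r^{\ell_2^2}_{\epsilon,k,n}&\ge\frac{k-1}{64n(e^\epsilon-1)},&
r^{\ell_1}_{\epsilon,k,n}&\ge\frac{k-1}{16\sqrt{2n(e^\epsilon-1)}}&&\text{if }e^\epsilon\ge3.
\end{align*}
\end{corollary}
\begin{IEEEproof}
Since $(\lambda+1)^2\ge4\lambda$, we have $n>k^2/(16\kappa)$, and Theorem~\ref{thm:lb} applies. In its numerators use $\lambda\ge(\lambda+1)^2/8$ if $1<\lambda<3$, and $\lambda\ge\lambda-1$ otherwise.
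\end{IEEEproof}

\subsection{The posterior mean under a Dirichlet prior}
Fix $\bQ\in\cD_\epsilon$, and define
$$
z_i(\bp,y)=\frac{q_i(y)}{\sum_jp_jq_j(y)}.
$$
The denominator is the density of $\bp\bQ$, so $z_i(\bp,Y)$ has mean $\int q_i\,d\mu=1$ when $Y\sim\bp\bQ$. The privacy level enters the proof only through the next inequality.

\begin{lemma}\label{lem:var}
For all $\bp\in\Delta_k$ and $y\in\cY$ we have $\sum_ip_i\,(z_i(\bp,y)-1)^2\le\kappa$.
\end{lemma}
\begin{IEEEproof}
Write $z_i=z_i(\bp,y)$ and $c=\min_iz_i$. By \eqref{eq:priv}, $(z_i-c)(\lambda c-z_i)\ge0$. Averaging with weights $p_i$ and using $\sum_ip_iz_i=1$, we find
$$
1+\sum_ip_i(z_i-1)^2=\sum_ip_iz_i^2\le(\lambda+1)c-\lambda c^2\le\frac{(\lambda+1)^2}{4\lambda}=1+\kappa.
$$
\end{IEEEproof}

Now let the unknown distribution be a random vector $\bP$ having the Dirichlet law with parameters $(a,\dots,a)$, where $a\ge1$. Generate $X^n$ and $Y^n$ from $\bP$, and let $\bM=\E[\bP\mid Y^n]$ be the posterior mean. From here on, expectations include the randomness of $\bP$. The main step is to show that $\bM$ is close to $\bu$.

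\begin{lemma}\label{lem:post}
$\displaystyle\E\|\bM-\bu\|_1\le\frac{\sqrt{n\kappa}}{ka}$.
\end{lemma}
\begin{IEEEproof}
The joint density of $(\bP,X^n,Y^n)$ is proportional to
$$
\prod_{i=1}^kp_i^{a-1}\ \prod_{t=1}^np_{x^{(t)}}\,q_{x^{(t)}}(y^{(t)}).
$$
Let $N_i$ be the number of raw samples equal to $i$. We compute $\E[N_i\mid Y^n]$ in two ways.

Given $(X^n,Y^n)$, the vector $\bP$ is Dirichlet with parameters $a+N_1,\dots,a+N_k$, so $P_i$ has conditional mean $(a+N_i)/(ka+n)$. Taking the expectation given $Y^n$, we obtain
$$
\E[N_i\mid Y^n]=(ka+n)M_i-a.
$$
Given $(\bP,Y^n)$, the event $X^{(t)}=i$ has probability $P_i\,z_i(\bP,Y^{(t)})$. Summing over $t$ and taking the expectation given $Y^n$, we obtain
$$
\E[N_i\mid Y^n]=nM_i+\E[P_iS_i\mid Y^n],\qquad\text{where }S_i=\sum_{t=1}^n\big(z_i(\bP,Y^{(t)})-1\big).
$$
When the two expressions are equated, the terms $nM_i$ cancel and leave
\begin{equation}\label{eq:key}
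ka\Big(M_i-\frac1k\Big)=\E[P_iS_i\mid Y^n].
\end{equation}
Given $\bP$, the $n$ terms of $S_i$ are i.i.d.\ with mean zero, so their variances add. Using \eqref{eq:key}, then the Cauchy--Schwarz inequality with $\sum_iP_i=1$, and finally Lemma~\ref{lem:var}, we get
$$
ka\,\E\|\bM-\bu\|_1\le\E\sum_iP_i|S_i|\le\Big(\E\sum_iP_iS_i^2\Big)^{1/2}
=\Big(n\,\E\sum_iP_i\big(z_i(\bP,Y^{(1)})-1\big)^2\Big)^{1/2}\le\sqrt{n\kappa}.
$$
\end{IEEEproof}

We also need the spread of the prior itself. This is the mean deviation of a beta law, which is computed in the Appendix.

\begin{lemma}\label{lem:prior}
$\displaystyle\E\|\bP-\bu\|_1\ge\frac23\sqrt{\frac{k-1}{ka}}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lb}}
Take $a=16n\kappa/k^2$. The hypothesis on $n$ says exactly that $a\ge1$, and the bound in Lemma~\ref{lem:post} equals $1/(4\sqrt a)$. By the triangle inequality and Lemmas~\ref{lem:post} and~\ref{lem:prior},
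\begin{equation}\label{eq:gap}
\E\|\bP-\bM\|_1\ge\frac23\sqrt{\frac{k-1}{ka}}-\frac1{4\sqrt a}\ge\frac14\sqrt{\frac{k-1}{ka}}=\frac1{16}\sqrt{\frac{k(k-1)}{n\kappa}},
\end{equation}
where the second step uses $\sqrt{(k-1)/k}\ge3/5$. Let $\hat{\bp}=\hat{\bp}(Y^n)$ be any estimator. Its worst-case risk is at least its average risk $\E\,\ell(\hat{\bp},\bP)$, so it suffices to bound the latter.

\subsubsection{Loss function $\ell_2^2$}
The conditional mean minimizes the mean square error. By the Cauchy--Schwarz inequality and \eqref{eq:gap},
$$
\E\|\bP-\hat{\bp}\|_2^2\ge\E\|\bP-\bM\|_2^2\ge\frac1k\big(\E\|\bP-\bM\|_1\big)^2\ge\frac{k-1}{256\,n\kappa}.
$$

\subsubsection{Loss function $\ell_1$}
Since $\bM-\hat{\bp}=\E[\bP-\hat{\bp}\mid Y^n]$, Jensen's inequality gives $\E\|\bM-\hat{\bp}\|_1\le\E\|\bP-\hat{\bp}\|_1$. By the triangle inequality and \eqref{eq:gap},
$$
\E\|\bP-\hat{\bp}\|_1\ge\frac12\,\E\|\bP-\bM\|_1\ge\frac{k-1}{32\sqrt{n\kappa}}.
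$$
As $\bQ\in\cD_\epsilon$ was arbitrary, the theorem is proved. \hfill$\blacksquare$

\subsection{Order of the $\ell_2^2$ and $\ell_1$ risks}
The two bounds together give \cite[Theorem IV.7]{YB18}, with the regime and the constants made explicit.

\begin{theorem}
If $k\ge e^\epsilon+1$ and $n\ge k^2/(16\kappa)$, then
$$
\frac{k-1}{256\,n\kappa}\le r^{\ell_2^2}_{\epsilon,k,n}\le\frac{4k}{3n\kappa},\qquad
\frac{k-1}{32\sqrt{n\kappa}}\le r^{\ell_1}_{\epsilon,k,n}\le\frac{2k}{\sqrt{3n\kappa}}.
$$
In particular,
$$
r^{\ell_2^2}_{\epsilon,k,n}=\Theta\Big(\frac{ke^\epsilon}{n(e^\epsilon-1)^2}\Big),\qquad
r^{\ell_1}_{\epsilon,k,n}=\Theta\Big(\frac{k\sqrt{e^\epsilon}}{\sqrt n\,(e^\epsilon-1)}\Big),
$$
and the subset scheme is order optimal for both losses.
\end{theorem}
\begin{IEEEproof}
The lower bounds are Theorem~\ref{thm:lb}. The condition $k\ge\lambda+1$ implies $k\ge3$ and $k+\lambda/3\le4k/3$, so Proposition~\ref{prop:ub} gives the upper bounds.
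\end{IEEEproof}

\begin{remark}
Several steps of the earlier proofs have no counterpart here. Lemma~\ref{lem:var} holds at every output $y$ of every mechanism, so no reduction to finite alphabets or extremal mechanisms is needed. It also holds at every $\bp$, and its weights $p_i$ are exactly those produced by \eqref{eq:key}. We can therefore work on the whole simplex, without keeping $\bp$ away from the boundary and without pairing the symbols. Finally, the passage from one sample to $n$ samples is just the additivity of variance.
\end{remark}

\begin{remark}
The sum $S_i$ is the derivative of the log-likelihood of $Y^n$ in the direction $\be_i-\bP$. Thus \eqref{eq:key} is a relative of the integration by parts behind the van Trees inequality used in \cite{BCO20}. Conjugacy yields it without differentiation or regularity conditions, and reading it as a bound on $\bM-\bu$ gives the $\ell_1$ loss together with the $\ell_2^2$ loss. The price is generality: the methods of \cite{ACST23,BCO20,CO24} also apply to models that have no convenient conjugate prior.
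\end{remark}

\appendices
\section{Proof of Lemma \ref{lem:prior}}
The exact formula below is classical; see \cite{DZ91}. Put $b=(k-1)a$. Each $P_i$ has mean $1/k$ and density $\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}s^{a-1}(1-s)^{b-1}$ on $[0,1]$. Integrating the identity
$$
\frac{d}{ds}\big[s^a(1-s)^b\big]=ka\Big(\frac1k-s\Big)s^{a-1}(1-s)^{b-1}
$$
over $[0,1/k]$ gives
$$
\E\|\bP-\bu\|_1=2k\,\E\max\Big(\frac1k-P_1,\,0\Big)=\frac2a\cdot\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\cdot\frac{a^ab^b}{(a+b)^{a+b}}.
$$
By \eqref{eq:stirling} and $a,b\ge1$, the right-hand side is at least
$$
\frac2a\sqrt{\frac{ab}{2\pi(a+b)}}\;e^{-1/6}=\sqrt{\frac{2}{\pi e^{1/3}}}\sqrt{\frac{k-1}{ka}}.
$$
The constant exceeds $2/3$ because $\pi e^{1/3}<1.4\,\pi<9/2$. \hfill$\blacksquare$

\end{document}
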